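\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}

\title{Two-Sided Free-Energy Variance Bounds\\ from the Law of Two Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Gibbs measure on a finite set with an arbitrary Gaussian
Hamiltonian, and prove
\[
  L^2/U\le\Var\log Z\le U.
\]
Here $U$ is the mean energy covariance of two replicas minus their mutual
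information. The quantity $L$ is the same mean for samples from independent
disorders, plus the reverse relative entropy. The upper bound contains Tierz's
variance--susceptibility inequality for the zero-field Sherrington--Kirkpatrick
model and extends it to every variance profile. The lower bound is a converse.
Examples show that both bounds are asymptotically attained, and that the upper
bound cannot be improved as a function of its two terms. In zero-field mixed
$p$-spin models the variance equals $U$ up to
$O(N\E\langle|R_{1,2}|^3\rangle)$. In the zero-field Sherrington--Kirkpatrick
model with $\beta\le1$ and susceptibility $\chi$, the gap in Tierz's inequality
is at most $C+2\log(1+\chi^3/N)$ for every $N$.
\end{abstract}

\section{Introduction}

The zero-field Sherrington--Kirkpatrick (SK) model~\cite{SK} at inverse
temperature $\beta>0$ gives $\sigma\in\{-1,1\}^N$ the weight $e^{H(\sigma)}$,
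where
\begin{equation}\label{eq:SK}
  H(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j
\end{equation}
and the $g_{ij}$ are independent standard Gaussians. For $\beta<1$, the free
energy $F=\log Z$ has Gaussian fluctuations of order one~\cite{ALR}. At
$\beta=1$, following the estimates in~\cite{ChenLam,DeyKang,Schertzer}, Du and
Huang~\cite{DH1} proved $\Var F=\frac16\log N+O(1)$. A second proof is given
in~\cite{YChen}, and the critical window is studied in~\cite{CLSX}.

We write $\sigma^1,\sigma^2,\dots$ for replicas, that is, conditionally
independent samples from the Gibbs measure. Their overlaps are
$R_{a,b}=N^{-1}\sigma^a\cdot\sigma^b$. The Gibbs average is
$\langle\cdot\rangle$, and $\E$ averages over all randomness. The spin-glass
susceptibility is $\chi=N\E\langle R_{1,2}^2\rangle\in[1,N]$. The free energy
is never divided by $N$. The letter $C$ denotes an absolute constant that may
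change between occurrences.

Tierz~\cite[Theorem~B.2]{Tierz} proved that, for all $N$ and $\beta$,
\begin{equation}\label{eq:Tierz}
  \mathcal G_N(\beta):=\log\chi+(\beta^2-1)(\chi-1)-2\Var F\ \ge\ 0.
\end{equation}
The inequality involves only one disorder and one temperature, and yet it gives
the correct coefficient $1/6$ at criticality. Its proof is specific
to~\eqref{eq:SK}, and extensions to several species and to external fields are
left open in~\cite[Section~4]{Tierz}. That paper also shows that
$\mathcal G_N(1)$ is bounded, by importing fourth-moment and cavity estimates
from~\cite{DH1,DeyKang}.

We ask how far~\eqref{eq:Tierz} can be improved, and whether data of the same
kind bound the variance from below. We show that~\eqref{eq:Tierz} follows from
an entropy inequality that holds for every Gaussian Hamiltonian and is optimal
in that class. We then prove a lower bound of the same generality. In the SK
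model it gives a finite-size converse to~\eqref{eq:Tierz}.

\subsection{Main results}

A \emph{Gaussian model} consists of a finite set $\Sigma$, deterministic
weights $\nu(x)>0$, and a centered Gaussian vector $(H(x))_{x\in\Sigma}$. Put
\[
  K(x,y)=\E H(x)H(y),\qquad Z=\sum_x\nu(x)e^{H(x)},\qquad
  F=\log Z,\qquad G(x)=\frac{\nu(x)e^{H(x)}}{Z}.
\]
The temperature is absorbed into $H$, and any deterministic field into $\nu$.
Let $\mu_n=\E\,G^{\otimes n}$ be the law of $n$ replicas. Thus
$\mu_1^{\otimes2}$ is the law of two samples from independent disorders. With
$\KL$ denoting relative entropy, define
\begin{align*}
  P&=\int K\,\dd\mu_2, & I&=\KL(\mu_2\,\|\,\mu_1^{\otimes2}), & U&=P-I,\\
  P_0&=\int K\,\dd\mu_1^{\otimes2}, & I^*&=\KL(\mu_1^{\otimes2}\,\|\,\mu_2),
  & L&=P_0+I^*.
\end{align*}
Here $I$ is the mutual information of two replicas, and $I^*$ is their lautum
information in the sense of~\cite{PV}. Projection onto the first Wiener chaos
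and the Gaussian Poincar\'e inequality give the classical bounds
$0\le P_0\le\Var F\le P$. For the critical SK model, $P_0=0$ and $P$ has order
$N^{1/3}$.

\begin{theorem}[Two-replica bounds]\label{thm:main}
Every Gaussian model satisfies $0\le L\le U$ and, with the convention $0/0=0$,
\begin{equation}\label{eq:main}
  \frac{L^2}{U}\le\Var F\le U.
\end{equation}
In particular,
\begin{equation}\label{eq:linear}
  0\le U-\Var F\le2(U-L).
\end{equation}
\end{theorem}

\begin{theorem}[Optimality]\label{thm:optimal}
\begin{enumerate}
\item[(a)] The closure of the set of triples $(\Var F,I,P)$, taken over all
Gaussian models, is $\{(v,i,p):v\ge0,\ i\ge0,\ v+i\le p\}$.
\item[(b)] For all $0\le l\le u$, there are Gaussian models along which
$L\to l$, $\Var F\to l$ and $U\to u$.
\end{enumerate}
\end{theorem}

By (a), no continuous function of $(P,I)$ gives a better general upper bound,
and none gives a positive lower bound. A converse therefore needs a further
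quantity, such as $I^*$. By (b) with $l=u$, both sides of~\eqref{eq:main} are
asymptotically attained at every value of the variance.

The upper bound gives a matrix form of~\eqref{eq:Tierz}.

\begin{corollary}[Arbitrary variance profiles]\label{cor:profile}
Let $S$ be a symmetric matrix with nonnegative entries and zero diagonal. On
$\{-1,1\}^N$ take $\nu\equiv1$ and
$H(\sigma)=\sum_{i<j}\sqrt{S_{ij}}\,g_{ij}\sigma_i\sigma_j$. Let
$\lambda_1,\dots,\lambda_N$ be the eigenvalues of the matrix
$Q_{ij}=\E\langle\sigma_i\sigma_j\rangle^2$. Then
\begin{equation}\label{eq:profile}
  2\Var F\le4(\log\E Z-\E\log Z)\le2U
  \le\tr(SQ)-\sum_{i:\,\lambda_i>1}(\lambda_i-1-\log\lambda_i).
\end{equation}
For the SK model the right side equals $\log\chi+(\beta^2-1)(\chi-1)$.
\end{corollary}

This covers multi-species and Edwards--Anderson models at all temperatures.
Independent centered Gaussian fields are covered by adding one spin coupled to
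all the others, which only multiplies $Z$ by $2$.

The next two results use the lower bound.

\begin{theorem}[Variance formula with a cubic error]\label{thm:cubic}
On $\{-1,1\}^N$ take $\nu\equiv1$ and $K(x,y)=N\xi(x\cdot y/N)+c$, where $c$ is
a constant, $\xi(r)=\sum_{p\ge2}\gamma_p^2r^p$, and $\xi''(1)<\infty$. For
every $N$,
\[
  U-48\,\xi''(1)\,N\,\E\langle|R_{1,2}|^3\rangle\le\Var F\le U.
\]
\end{theorem}

In these models $I$ is the relative entropy of the law of $R_{1,2}$ with
respect to its law for uniform spins. Thus $U$ is an explicit functional of the
averaged overlap distribution. The SK model has $\xi(r)=\beta^2r^2/2$ and
$c=-\beta^2/2$.

\begin{theorem}[Finite-size converse]\label{thm:converse}
For the SK model~\eqref{eq:SK}, every $N\ge1$ and every $0<\beta\le2$,
\begin{equation}\label{eq:converse}
  \mathcal G_N(\beta)\le C+2\log\Bigl(1+\frac{\chi^3}{N}\Bigr)
  +3(\beta^2-1)_+\,\chi .
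\end{equation}
\end{theorem}

In particular, the boundedness of $\mathcal G_N(1)$ follows from
$\chi=O(N^{1/3})$ alone, with no cavity expansion. This boundedness is
equivalent to the integrated remainder condition of~\cite{Tierz}.

The results so far use no asymptotic information about any model. Our last
statement uses two facts about the SK model at $\beta=1$. First, the
exponential moment bound of~\cite[Theorem~1.4]{DH1} implies
\begin{equation}\label{eq:fourth}
  \E\langle R_{1,2}^4\rangle\le CN^{-4/3}.
\end{equation}
Second, by~\cite[Theorem~1.1]{DH2}, the averaged law of $N^{1/3}R_{1,2}$
converges weakly. The second moment of the limit is $C_\chi=\lim N^{-1/3}\chi$.

\begin{corollary}[Finite part of the critical variance]\label{cor:critical}
This limit law has a bounded continuous density $f$ with $f(0)>0$. Put
$h(f)=-\int f\log f$ and $c_f=h(f)-\frac12\log(2\pi e)$. For the SK
model~\eqref{eq:SK} at $\beta=1$,
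\[
  c_f-2\bigl(h(f)+\log f(0)\bigr)-o(1)
  \le\Var F-\tfrac16\log N\le c_f+o(1).
\]
\end{corollary}

The upper constant in~\cite[Theorem~1.2]{Tierz} is $\frac12\log C_\chi$. The
difference $\frac12\log C_\chi-c_f$ is the relative entropy of $f$ with respect
to the centered Gaussian law of the same variance.

\subsection{Conceptual summary}

Set
\begin{equation}\label{eq:Lambda}
  \Lambda(x,y)=K(x,y)-\log\frac{\mu_2(x,y)}{\mu_1(x)\mu_1(y)},
  \qquad\text{so that}\qquad
  U=\int\Lambda\,\dd\mu_2,\quad L=\int\Lambda\,\dd\mu_1^{\otimes2}.
\end{equation}
In an annealed computation, two replicas attract each other with weight $e^K$.
The function $\Lambda$ is the quenched correction to this weight.
Theorem~\ref{thm:main} says that if $\Lambda$ is nearly constant, then the
constant is the variance.

To prove this, we generate the disorder by a Brownian motion and predict
$\nabla F$ from its past and from $n$ replicas. Let $V_n$ be the
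time-integrated mean square of the prediction. Then $V_0=\Var F$, and $V_n$ is
nondecreasing in $n$. We show that
\[
  U=2V_2-V_1,\qquad L\le\sqrt{V_0V_1}.
\]
The identity comes from Girsanov's formula. The inequality comes from removing
the drift that one replica induces. This produces a new disorder that is
independent of the replica and has a nearby Gibbs measure.

\subsection{Proof structure}

\begin{enumerate}
\item Propositions~\ref{prop:identity} and~\ref{prop:coupling} prove the two
relations above, and hence Theorem~\ref{thm:main}.
\item Section~\ref{sec:ising} deduces Corollary~\ref{cor:profile}. It then
bounds the increments of $\Lambda$ by convexity, which gives
Theorem~\ref{thm:cubic}.
\item Lemma~\ref{lem:atoms} turns the increment bound into a bound on the atoms
of the SK overlap. Theorem~\ref{thm:converse} and
Corollary~\ref{cor:critical} follow.
\item Appendix~\ref{app:examples} constructs the examples of
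Theorem~\ref{thm:optimal}.
\end{enumerate}

\subsection*{Relation to earlier variance bounds}

Besides~\cite{Tierz}, the closest work is the convexity theorem of
W.-K.~Chen~\cite{WChen}. Schertzer~\cite{Schertzer} used it to bound $\Var F$
by $2(\log\E Z-\E\log Z)$ and by $\log(\E Z^2/(\E Z)^2)$. For gauge-invariant
models, Proposition~\ref{prop:annealed} places $U$ between these two
quantities. Earlier lower bounds at criticality use Chatterjee's
formulas~\cite{Chatterjee} for correlated disorders or Hermite
coefficients~\cite{DH1,Schertzer}, or negative moments of $Z$~\cite{YChen}. The
bound in~\eqref{eq:main} uses only $K$ and $\mu_2$. The leading term
$\frac16\log N$ in Corollary~\ref{cor:critical} is that of~\cite{DH1} and is
not new.

The entropy formula in Lemma~\ref{lem:drift} is
F\"ollmer's~\cite{Follmer,Lehec}. See~\cite{ADI} for its form under enlargement
of filtrations and~\cite{ELS} for its use in estimating deficits of functional
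inequalities. Log-concavity of the disorder given a replica, which is related
to Lemma~\ref{lem:tangent}, is used in~\cite{AL}. The spherical analog of the
density in~\eqref{eq:Lambda} is central to~\cite{DH1,DH2,CLSX}.

\section{The Brownian entropy identity}\label{sec:identity}

Write $H(x)=\phi_x\cdot g$, where $g$ is a standard Gaussian vector in $\R^d$.
Then $K(x,y)=\phi_x\cdot\phi_y$. We display the dependence on $g$ as $F(g)$ and
$G_g$. The function $F$ is smooth and convex, with bounded gradient
\[
  m(g):=\nabla F(g)=\sum_xG_g(x)\phi_x.
\]
Hence $P=\E|m(g)|^2$ and $P_0=|\E m(g)|^2$. Put $K_*=\E|\phi_{\sigma^1}|^2$.

Let $g=W_1$, where $W$ is a standard Brownian motion in $\R^d$. Given $W$,
sample the replicas independently from $G_{W_1}$. Let $\mathcal F_s^n$ be
generated by $(W_r)_{r\le s}$ and $\sigma^1,\dots,\sigma^n$, and define
\[
  m_s^n=\E[m(W_1)\mid\mathcal F_s^n],\qquad
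  V_n=\int_0^1\E|m_s^n|^2\,\dd s.
\]
The Clark--Ocone formula reads $F(W_1)=\E F+\int_0^1m_s^0\cdot\dd W_s$. With
the conditional Jensen inequality, it gives
\begin{equation}\label{eq:monotone}
  \Var F=V_0\le V_1\le V_2.
\end{equation}

\begin{lemma}[Drift induced by replicas]\label{lem:drift}
For $n\ge1$ let $b_s^n=\sum_{a=1}^n\phi_{\sigma^a}-n\,m_s^n$. Then
$B_t^n=W_t-\int_0^tb_s^n\,\dd s$ is an $(\mathcal F_t^n)$-Brownian motion, and
\begin{equation}\label{eq:entropy}
  J_n:=\E\log\frac{G_g(\sigma^1)\cdots G_g(\sigma^n)}
  {\mu_n(\sigma^1,\dots,\sigma^n)}
  =\frac12\int_0^1\E|b_s^n|^2\,\dd s.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\sigma^a=x_a$ for $a\le n$. The conditional law $\mathbb Q$ of
$W$ has density $\rho(W_1)$ with respect to Wiener measure, where
\[
  \rho(g)=\frac{\prod_aG_g(x_a)}{\mu_n(x_1,\dots,x_n)},
  \qquad \nabla\log\rho=\sum_a\phi_{x_a}-nm.
\]
Both $\rho$ and $\nabla\log\rho$ are bounded. Let $\rho_s$ be the convolution
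of $\rho$ with the centered Gaussian law of covariance $(1-s)\mathrm{Id}$. The
density process is $\rho_s(W_s)$, and by It\^o's formula it is the stochastic
exponential of $\int\nabla\log\rho_s(W_s)\cdot\dd W_s$. Bayes' rule gives
\[
  \nabla\log\rho_s(W_s)
  =\E_{\mathbb Q}[\nabla\log\rho(W_1)\mid\mathcal F_s^0]=b_s^n.
\]
By Girsanov's theorem, $B^n$ is an $(\mathcal F_t^0)$-Brownian motion under
$\mathbb Q$. This holds for every $(x_1,\dots,x_n)$, which proves the first
claim. Moreover,
\[
  \log\rho(W_1)=\int_0^1b_s^n\cdot\dd B_s^n+\frac12\int_0^1|b_s^n|^2\,\dd s.
\]
Take the expectation under $\mathbb Q$, and then average over the replicas.
\end{proof}

\begin{proposition}[Exact identity]\label{prop:identity}
Every Gaussian model satisfies $U=2V_2-V_1$.
\end{proposition}

\begin{proof}
For $a\ne a'$ we have $\E[\phi_{\sigma^a}\cdot\phi_{\sigma^{a'}}]=P$. For
$a\le n$ the vector $\phi_{\sigma^a}$ is $\mathcal F_s^n$-measurable, so
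\[
  \E[\phi_{\sigma^a}\cdot m_s^n]=\E[\phi_{\sigma^a}\cdot m(g)]=P.
\]
Expanding the square in~\eqref{eq:entropy} gives
$2J_n=nK_*+n(n-1)P-2n^2P+n^2V_n$. Thus
\begin{equation}\label{eq:J}
  2J_1=K_*-2P+V_1,\qquad J_2=K_*-3P+2V_2.
\end{equation}
The Gibbs weights cancel in $2J_1-J_2$, which therefore equals $I$. Hence
$I=P+V_1-2V_2$.
\end{proof}

\begin{proposition}[Decoupling one replica]\label{prop:coupling}
Every Gaussian model satisfies $L\le\sqrt{V_0V_1}$.
\end{proposition}

\begin{proof}
Write $B=B^1$. Since $\sigma^1$ is $\mathcal F_0^1$-measurable, $B$ is
independent of $\sigma^1$. Therefore
\[
  \E[G_{B_1}(x)\mid\sigma^1=y]=\mu_1(x),\qquad
  \E[G_{W_1}(x)\mid\sigma^1=y]=\frac{\mu_2(x,y)}{\mu_1(y)}.
\]
Joint convexity of relative entropy gives
\[
  I^*=\sum_y\mu_1(y)\,
  \KL\Bigl(\mu_1\,\Big\|\,\frac{\mu_2(\cdot,y)}{\mu_1(y)}\Bigr)
  \le\E\KL(G_{B_1}\,\|\,G_{W_1}).
\]
By the definition of the Gibbs weights,
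\[
  \KL(G_{B_1}\,\|\,G_{W_1})=m(B_1)\cdot(B_1-W_1)-F(B_1)+F(W_1).
\]
The last two terms cancel in expectation, because $B_1$ and $W_1$ are both
standard Gaussian. Next, $B_1-W_1=\int_0^1m_s^1\,\dd s-\phi_{\sigma^1}$, and
independence gives $\E[m(B_1)\cdot\phi_{\sigma^1}]=P_0$. Consequently
\[
  L=P_0+I^*\le\int_0^1\E[m(B_1)\cdot m_s^1]\,\dd s
  =\int_0^1\E[\widetilde m_s\cdot m_s^1]\,\dd s,
\]
where $\widetilde m_s=\E[m(B_1)\mid\mathcal F_s^1]$. As $B$ is an
$(\mathcal F_s^1)$-Brownian motion, $\widetilde m_s$ is the same function of
$B_s$ as $m_s^0$ is of $W_s$. Hence $\int_0^1\E|\widetilde m_s|^2\,\dd s=V_0$,
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:identity} and~\eqref{eq:monotone} give
\begin{equation}\label{eq:chain}
  \Var F=V_0\le V_1\le V_2\le U.
\end{equation}
Both $P_0$ and $I^*$ are nonnegative, so $L\ge0$. By
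Proposition~\ref{prop:coupling}, $L^2\le V_0V_1\le U\Var F\le U^2$. Finally,
$L^2/U\ge2L-U$, which gives~\eqref{eq:linear}.
\end{proof}

\section{Ising spin glasses}\label{sec:ising}

Call a Gaussian model \emph{gauge invariant} if $\Sigma=\{-1,1\}^N$,
$\nu\equiv1$, and $K(x,y)$ depends only on $(x_iy_i)_{i\le N}$. The law of $H$
is then unchanged when any coordinate is flipped. Hence $\mu_1$ is uniform, and
$K(x,x)=K_*$ for all $x$. The models of Corollary~\ref{cor:profile} and
Theorem~\ref{thm:cubic} are gauge invariant.

\subsection{Upper bounds}

We use the Gibbs variational inequality
\begin{equation}\label{eq:DV}
  I\ge\int\psi\,\dd\mu_2-\log\int e^{\psi}\,\dd\mu_1^{\otimes2}
  \qquad(\psi:\Sigma^2\to\R).
\end{equation}

\begin{proposition}[Comparison with annealed quantities]\label{prop:annealed}
In a gauge-invariant model,
\[
  \Var F\le2(\log\E Z-\E\log Z)=V_1\le U\le\log\frac{\E Z^2}{(\E Z)^2}.
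\]
\end{proposition}

\begin{proof}
Gaussian integration by parts gives $\E H(\sigma^1)=\E[g\cdot m(g)]=K_*-P$.
Since $\log\E Z=N\log2+K_*/2$,
\[
  J_1=\E H(\sigma^1)-\E F+N\log2=\tfrac12K_*-P+\log\E Z-\E F.
\]
Comparison with~\eqref{eq:J} identifies $V_1$. The first two inequalities are
in~\eqref{eq:chain}, and the last is~\eqref{eq:DV} with $\psi=K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
Put $q_i=x_iy_i$. Then $K(x,y)=\frac12q^{\mathsf T}Sq$ and
$Q=\int qq^{\mathsf T}\dd\mu_2$, so $2P=\tr(SQ)$. Let $A$ be symmetric with
eigenvalues in $[0,1)$, and let $\zeta$ be standard Gaussian in $\R^N$. Under
$\mu_1^{\otimes2}$ the vector $q$ is uniform, so
\[
  \int e^{q^{\mathsf T}Aq/2}\,\dd\mu_1^{\otimes2}
  =\E\prod_i\cosh\bigl((A^{1/2}\zeta)_i\bigr)
  \le\E e^{\zeta^{\mathsf T}A\zeta/2}=\det(\mathrm{Id}-A)^{-1/2}.
\]
By~\eqref{eq:DV}, $2I\ge\tr(AQ)+\log\det(\mathrm{Id}-A)$. Give $A$ the
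eigenvectors of $Q$, with eigenvalue $1-1/\lambda_i$ if $\lambda_i>1$ and $0$
otherwise. This proves the last inequality in~\eqref{eq:profile}. The others
are in Proposition~\ref{prop:annealed}.

In the SK model, $Q$ has unit diagonal and equal nonnegative off-diagonal
entries. One eigenvalue is $\chi$, the others are at most $1$, and
$\tr(SQ)=\beta^2(\chi-1)$.
\end{proof}

\subsection{Lower bounds}

By~\eqref{eq:linear} and~\eqref{eq:Lambda}, a lower bound follows from control
of the increments of $\Lambda$. A third replica provides this control.

\begin{lemma}[Tangent inequality]\label{lem:tangent}
In a gauge-invariant model, for all $x,y,y'\in\Sigma$,
\[
  \Lambda(x,y)-\Lambda(x,y')
  \le2\,\E\bigl[K(\sigma^3,y)-K(\sigma^3,y')\bigm|\sigma^1=x,\ \sigma^2=y\bigr].
\]
\end{lemma}

\begin{proof}
Let $\Psi(u)=-\log\E e^{-2F(g+u)}$. The map $(g,u)\mapsto2F(g+u)+|g|^2/2$ is
convex. Marginals of log-concave functions are log-concave~\cite{Prekopa}, so
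$\Psi$ is convex. For $u=\phi_x+\phi_y$, a Gaussian shift gives
\[
  \mu_2(x,y)=\E e^{u\cdot g-2F(g)}=e^{|u|^2/2-\Psi(u)}
  =e^{K_*+K(x,y)-\Psi(u)}.
\]
Thus $\Lambda(x,y)=\Psi(\phi_x+\phi_y)-K_*-2N\log2$. The same shift gives
\[
  \nabla\Psi(u)=\frac{2\,\E[m(g)e^{u\cdot g-2F(g)}]}{\mu_2(x,y)}
  =2\,\E[\phi_{\sigma^3}\mid\sigma^1=x,\ \sigma^2=y].
\]
Now use $\Psi(u)-\Psi(u')\le\nabla\Psi(u)\cdot(u-u')$ with
$u'=\phi_x+\phi_{y'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Put $M=\xi''(1)$ and $r_3=\E|R_{1,2}|^3$. By~\eqref{eq:linear}, it suffices to
prove $U-L\le24MNr_3$. We first change $\sigma^2$ into a configuration $\tau$
that is independent of $\sigma^1$.

Let $R'$ be distributed as the overlap of two uniform configurations,
independently of everything else. If $R'=R_{1,2}$, set $\tau=\sigma^2$,
$D=\emptyset$, $\epsilon=0$ and $\theta=0$. Otherwise let $\epsilon$ be the
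sign of $R_{1,2}-R'$, and let
\[
  A=\{j:\sigma_j^1\sigma_j^2=\epsilon\},\qquad
  |A|=\tfrac N2(1+\epsilon R_{1,2}).
\]
Choose a uniform subset $D\subset A$ of size $\frac N2|R_{1,2}-R'|\le|A|$.
Obtain $\tau$ by flipping $\sigma^2$ on $D$, and put $\theta=|D|/|A|$.

The overlap of $\sigma^1$ and $\tau$ is $R'$. Their joint law is invariant
under simultaneous sign changes and permutations of the coordinates. Hence
$(\sigma^1,\tau)$ has law $\mu_1^{\otimes2}$. Given $(\sigma^1,\sigma^2)$, the
configurations $\tau$ and $\sigma^3$ are independent. Lemma~\ref{lem:tangent}
therefore gives
\begin{equation}\label{eq:transport}
  U-L\le2N\,\E\bigl[\xi(R_{2,3})-\xi(R_{2,3}-\Delta)\bigr],
  \qquad\Delta=\frac2N\sum_{j\in D}\sigma_j^2\sigma_j^3.
\end{equation}

We claim that $\theta\le|R_{1,2}|+|R'|$. This is clear if
$\epsilon R_{1,2}\ge0$. Otherwise
$\theta=(|R'|-|R_{1,2}|)/(1-|R_{1,2}|)\le|R'|$.

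Condition on $R'$ and the three replicas. The mean of $\Delta$ is
$\theta(R_{2,3}+\epsilon R_{1,3})$. Since $D$ is sampled without replacement,
the variance of $\Delta$ is at most $4|D|/N^2\le4\theta/N$. On $[-1,1]$ we have
$|\xi''|\le M$ and $|\xi'(r)|\le M|r|$. The bracket in~\eqref{eq:transport} is
at most $\xi'(R_{2,3})\Delta+M\Delta^2/2$. Using $\theta\le1$, its conditional
mean is at most
\[
  M\theta\Bigl(\frac52R_{2,3}^2+\frac32R_{1,3}^2+\frac2N\Bigr).
\]
Now $\E R_{1,2}^2\ge1/N$, so $\E|R'|\le N^{-1/2}\le r_3^{1/3}$. By H\"older's
inequality and the independence of $R'$, each of $\E[\theta R_{2,3}^2]$,
$\E[\theta R_{1,3}^2]$ and $\E[\theta]/N$ is at most $2r_3$. The expectation
in~\eqref{eq:transport} is thus at most $12Mr_3$.
\end{proof}

\section{SK at and near criticality}\label{sec:SK}

We return to~\eqref{eq:SK} with $0<\beta\le2$. The indices $j,k,l$ range over
$\{-N,-N+2,\dots,N\}$. Set
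\[
  p(k)=\mathbb P(\sigma^1\cdot\sigma^2=k),\qquad
  p_0(k)=2^{-N}\binom{N}{(N+k)/2},\qquad
  a(k)=\E[R_{1,3}^2\mid\sigma^1\cdot\sigma^2=k].
\]
By symmetry, $K(x,y)$ and $\Lambda(x,y)$ depend only on $k=x\cdot y$. In this
notation,
\begin{equation}\label{eq:radial}
  K(k)=\frac{\beta^2(k^2-N)}{2N},\qquad p(k)=p_0(k)e^{K(k)-\Lambda(k)},
  \qquad L=\KL(p_0\,\|\,p),
\end{equation}
where the last equality uses $P_0=0$. To bound $L$ from below, it is therefore
enough to bound the atoms of $p$ from above.

\begin{lemma}[Atoms of the overlap]\label{lem:atoms}
Let $N\ge4$ and $\delta(k)=|1-\beta^2||k|/N+k^2/N^2+a(k)+1/N$. If
$-N/2\le k\le l\le N/2$, then
\begin{equation}\label{eq:variation}
  |p(k)-p(l)|\le C\sum_{k\le j\le l}p(j)\delta(j).
\end{equation}
Moreover, with the maximum taken over all $k$,
\begin{equation}\label{eq:atoms}
  \max_kp(k)\le C\Bigl(|1-\beta^2|\sqrt{\chi/N}+\chi/N\Bigr).
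\end{equation}
\end{lemma}

\begin{proof}
Let $r=k/N$ with $|r|\le1/2$, and let $x\cdot y=k$. Obtain $y'$ by flipping $y$
at a site $i$ where $x_i=y_i$. Then $x\cdot y'=k-2$. On the event
$\{\sigma^1=x,\sigma^2=y\}$,
\[
  K(\sigma^3,y)-K(\sigma^3,y')=2\beta^2R_{2,3}\,\sigma_i^3y_i-2\beta^2/N.
\]
The average of $\sigma_i^3y_i$ over these sites is $(R_{2,3}+R_{1,3})/(1+r)$.
Apply Lemma~\ref{lem:tangent} and average over $i$ and $(x,y)$. Since replicas
$1$ and $2$ are exchangeable,
\[
  \Lambda(k)-\Lambda(k-2)
  \le\frac{4\beta^2}{1+r}\,
  \E\bigl[R_{2,3}^2+R_{2,3}R_{1,3}\bigm|\sigma^1\cdot\sigma^2=k\bigr]
  \le16\beta^2a(k).
\]
Also $K(k-2)-K(k)=-2\beta^2r+2\beta^2/N$, and
\[
  \log\frac{p_0(k-2)}{p_0(k)}=\log\frac{N+k}{N-k+2}
  \le\log\frac{1+r}{1-r}\le2r+Cr^2.
\]
By~\eqref{eq:radial}, $\log(p(k-2)/p(k))\le C\delta(k)$. Since $\delta$ is
bounded, $p(k-2)-p(k)\le Cp(k)\delta(k)$. The functions $p$ and $\delta$ are
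even, by the symmetry $\sigma^2\mapsto-\sigma^2$. Hence the same bound holds
for $p(k+2)-p(k)$. Telescoping in each direction proves~\eqref{eq:variation}.

The range $|l|\le N/2$ contains at least $N/4$ indices, so $p(l)\le4/N$ for one
of them. Since $\chi\ge1$,
\[
  \sum_jp(j)\delta(j)\le|1-\beta^2|\sqrt{\chi/N}+3\chi/N.
\]
This proves~\eqref{eq:atoms} for $|k|\le N/2$. For the other indices,
Chebyshev's inequality gives $p(k)\le4\chi/N$.
\end{proof}

We also need Stirling's formula in the form
\begin{equation}\label{eq:Stirling}
  \log p_0(k)=-\frac12\log\frac{\pi N}{2}-\frac{k^2}{2N}
  +O\Bigl(\frac{k^4}{N^3}+\frac{k^2}{N^2}+\frac1N\Bigr).
\end{equation}
It is uniform in $k$, because for $|k|>N/2$ every term is $O(N)=O(k^4/N^3)$. In
particular,
\begin{equation}\label{eq:binomial}
  \sum_kp_0(k)\log p_0(k)=-\frac12\log\frac{\pi eN}{2}+O(1/N).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
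For $N<4$ the gap is bounded, since $\chi\le N$. Let $N\ge4$, and put
\[
  T=\log\chi+(\beta^2-1)(\chi-1),\qquad t=|1-\beta^2|\chi,\qquad
  w=(\chi^3/N)^{1/2}.
\]
Equations~\eqref{eq:radial}, \eqref{eq:binomial} and~\eqref{eq:atoms} give
\[
  L\ge-\log\bigl(\sqrt N\max_kp(k)\bigr)-C\ge\tfrac12\log\chi-\log(t+w)-C.
\]
By~\eqref{eq:linear} and Corollary~\ref{cor:profile},
$2\Var F\ge4L-2U\ge4L-T$. Hence
\[
  \mathcal G_N(\beta)\le2T-4L\le2(\beta^2-1)\chi+4\log(t+w)+C.
\]
We have $4\log(t+w)\le t+2\log(1+w^2)+C$. Finally,
$2(\beta^2-1)\chi+t\le3(\beta^2-1)_+\chi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
Let $\beta=1$. Define a probability density by $f_N(x)=\frac12N^{2/3}p(k)$ for
$k-1\le N^{2/3}x<k+1$, and $f_N=0$ elsewhere. By~\eqref{eq:fourth},
$\chi\le CN^{1/3}$, so~\eqref{eq:atoms} gives $f_N\le C$. We claim that, for
large $N$,
\begin{equation}\label{eq:Holder}
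  |f_N(x)-f_N(x')|\le C\bigl(|x-x'|+N^{-2/3}\bigr)^{1/2}.
\end{equation}
We may assume $|x-x'|\le1$. If both points have modulus at least $N^{1/3}/4$,
then both values are $O(N^{-2/3})$ by~\eqref{eq:fourth} and Markov's
inequality. Otherwise the corresponding indices lie in $[-N/2,N/2]$. Jensen's
inequality and~\eqref{eq:fourth} give $\sum_jp(j)\delta(j)^2\le CN^{-4/3}$. The
mass of $p$ between the two indices is at most $C(|x-x'|+N^{-2/3})$. Applying
the Cauchy--Schwarz inequality in~\eqref{eq:variation}
proves~\eqref{eq:Holder}.

By the Arzel\`a--Ascoli argument and the weak convergence from~\cite{DH2},
$f_N$ converges locally uniformly to a bounded continuous density $f$ of the
limit law. We have $|f_N\log f_N|\le(C+|x|)f_N+e^{-|x|}$, and the second
moments of $f_N$ are bounded. Hence $h(f_N)\to h(f)$, and $h(f)$ is finite.

Since $-\sum_kp(k)\log p(k)=h(f_N)+\log(N^{2/3}/2)$,
equations~\eqref{eq:Stirling} and~\eqref{eq:fourth} give
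\[
  U=\sum_kp(k)\bigl(K(k)+\log p_0(k)-\log p(k)\bigr)
  =\tfrac16\log N+c_f+o(1).
\]
Under $p_0$ the variable $kN^{-2/3}$ tends to zero in probability. Thus
$\sum_kp_0(k)p(k)=2N^{-2/3}(f(0)+o(1))$. Jensen's inequality
and~\eqref{eq:binomial} give
\[
  L\ge\sum_kp_0(k)\log p_0(k)-\log\sum_kp_0(k)p(k)
  =\tfrac16\log N-\log\bigl(f(0)+o(1)\bigr)-\tfrac12\log(2\pi e)+o(1).
\]
The inequality $L\le U$ now forces $f(0)>0$. Insert the last two displays into
$2L-U\le\Var F\le U$.
\end{proof}

\begin{remark}[The critical gap does not vanish]
Corollary~\ref{cor:critical} lowers the constant $\frac12\log C_\chi$ strictly
only if $f$ is not Gaussian, which we do not prove here. A separate argument
shows that this constant is not attained. By~\cite[Section~3]{Tierz}, at
$\beta=1$ one has $2\Var F+1=\int_0^1\widehat\chi(r)\,\dd r$. Here
$\widehat\chi$ is a power series with nonnegative coefficients,
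$\widehat\chi(1)=\chi$, and $\widehat\chi(r)\le(1-r)^{-1}$. Suppose $\chi\ge2$.
The integral over $[0,1-2/\chi]$ is at most $\log(\chi/2)$. By convexity the
rest is at most $3/2$. Hence $\mathcal G_N(1)\ge\log2-\frac12>0$.
\end{remark}

\section{Conclusions and outlook}

The logarithm in~\eqref{eq:Tierz} comes from an information correction to the
Poincar\'e inequality. In every Gaussian model, the deficit in that inequality
is
\[
  P-\Var F=I+(V_1-V_0)+2(V_2-V_1),
\]
and all three terms are nonnegative. Inequality~\eqref{eq:Tierz} results from
dropping the last two terms and estimating $I$ through the second moment of the
overlap. Reversing the relative entropy gives a lower bound. For the critical
SK model the two bounds differ by $O(1)$.

We have not found the best lower bound in terms of $(L,U)$ when $L<U$.
Theorems~\ref{thm:main} and~\ref{thm:optimal} place it between $L^2/U$ and $L$,
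and we do not know whether $\Var F\ge L$ always holds. We also obtain no new
estimate of the order of the SK variance at fixed $\beta>1$. For that regime,
see~\cite{AL,OpenAI}.

\appendix

\section{Extremal examples}\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The quantities $\Var F$, $P$, $P_0$, $I$ and $I^*$ are additive over products
of independent models. We use two families on $\Sigma=\{0,1\}$, each with
$H(0)=0$, $\nu(0)=1$, and one standard Gaussian variable $g$.

\smallskip\noindent\emph{A state of small weight.}
Fix $\lambda>0$. Let $H(1)=\sqrt\lambda\,g$ and
$\nu(1)=\varepsilon e^{-\lambda/2}$, and put
$Y=e^{\sqrt\lambda g-\lambda/2}$. Then $\E Y=1$ and $\E Y^2=e^\lambda$. As
$\varepsilon\to0$, both $F/\varepsilon$ and $G(1)/\varepsilon$ converge to $Y$
in $L^2$. Hence $\mu_1(1)\sim\varepsilon$,
$\mu_2(1,1)\sim\varepsilon^2e^\lambda$, and
$\eta:=\Var G(1)\sim\varepsilon^2(e^\lambda-1)$.

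The difference $\mu_2-\mu_1^{\otimes2}$ equals $\eta$ on the diagonal and
$-\eta$ off it. At the three points other than $(1,1)$, the ratio
$\mu_2/\mu_1^{\otimes2}$ tends to $1$. These points together contribute
$-\eta+o(\varepsilon^2)$ to $I$ and $\eta+o(\varepsilon^2)$ to $I^*$. Therefore
\[
  \varepsilon^{-2}\,(\Var F,\ P,\ I,\ P_0,\ I^*)\longrightarrow
  (e^\lambda-1,\ \lambda e^\lambda,\ \lambda e^\lambda-e^\lambda+1,\
  \lambda,\ e^\lambda-1-\lambda).
\]
Given $v>0$, take $\lfloor v\varepsilon^{-2}/(e^\lambda-1)\rfloor$ independent
copies. For the product,
\begin{equation}\label{eq:family1}
  \Var F\to v,\qquad L\to v,\qquad U\to v,\qquad
  I\to v\Bigl(\frac{\lambda e^\lambda}{e^\lambda-1}-1\Bigr).
\end{equation}
The last limit takes every value in $(0,\infty)$ as $\lambda$ varies.

\smallskip\noindent\emph{A state that rarely dominates.}
For $a\ge2$ let $H(1)=a^2g$ and $\nu(1)=e^{-a^3}$. With $X=e^{a^2(g-a)}$, we
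have $F=\log(1+X)$ and $G(1)=X/(1+X)$. Let $t_a=\mathbb P(g>a)$. The Gaussian
density satisfies $\varphi(a+s)\le\varphi(a)e^{-as}$ for all real $s$, and
$\varphi(a)\le2at_a$. Consequently
\[
  \E[X;\,g\le a]\le2t_a,\qquad \E(g-a)_+^2\le4t_a/a^2.
\]
Since $G(1)\ge1/2$ on $\{g>a\}$, it follows that
\[
  t_a/2\le\mu_1(1)\le3t_a,\qquad a^4t_a/4\le P=a^4\,\E G(1)^2\le3a^4t_a.
\]
We have $F^2\le X$ on $\{g\le a\}$ and $0\le F\le1+a^2(g-a)$ on $\{g>a\}$. Thus
$\Var F\le Ca^2t_a$. The mutual information is at most the entropy of $\mu_1$,
so $I\le Ca^2t_a$. As $a\to\infty$, we obtain $P\to0$ and $(\Var F+I)/P\to0$.
Given $w>0$, take $\lfloor w/P\rfloor$ independent copies. For the product,
\begin{equation}\label{eq:family2}
  \Var F\to0,\qquad L\to0,\qquad U\to w,\qquad I\to0,
\end{equation}
where the limit of $L$ follows from $L^2\le U\Var F$.

\smallskip
Products of the models in~\eqref{eq:family1} and~\eqref{eq:family2} approach
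every triple $(v,i,v+i+w)$ with $v,i,w>0$. These triples are dense in the cone
in (a), and Theorem~\ref{thm:main} gives the reverse inclusion. For (b), take
$v=l$ and $w=u-l$, and omit any factor whose parameter is zero.
\end{proof}

\end{document}
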